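\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Er}{\widehat{\mathcal{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}

\title{On Coin-Flip Embeddings in Randomly Initialized Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-linear embeddings are usually computed by gradient descent, often from a random start. Murray and Pickarski proved that optimal embeddings are functions of the data, and observed numerically that computed ones need not be. In this work we determine what the gradient flow computes for quartic multidimensional scaling into the plane, sending first the time and then the sample size to infinity. For data in a spherical shell with a symmetric leading feature we prove the following: 1) The flow reaches a specific probabilistic embedding, in which the sign of the second coordinate is a fair coin that records only where the particle was initialized. 2) If this embedding is a strict local minimizer then the flow stays there forever, with probability tending to one. For data consisting of two groups we find the sharp threshold for this to happen. 3) If the remaining variance is spread over many directions then the same holds, up to a small error, with no stability assumption. The conclusions persist under perturbations of the data distribution. In particular, there are data with four clusters, all recovered by the optimal embedding, for which the flow almost always displays four perfectly tight clusters, each an even mixture of two true ones.
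\end{abstract}

\section{Introduction}

Most non-linear dimension reduction methods are defined by an optimization problem and computed by a local search. The picture that a practitioner sees is therefore the end point of a descent trajectory, while much of the available theory concerns global minimizers.

Murray and Pickarski \cite{MP} drew attention to how different these two objects may be. Given a data distribution $\mu$ on $\R^d$, they minimize a pairwise energy over \emph{embedding plans}, that is, over probability measures $\pi$ on $\R^d\times\R^m$ with first marginal $\mu$. Their running example, and the subject of this work, is
\begin{equation}\label{eq:J}
\J(\pi)=\iint\big(|x-x'|^2-|y-y'|^2\big)^2\,\pi(dx\,dy)\,\pi(dx'dy').
\end{equation}
This is the squared stress of multidimensional scaling (MDS) \cite{TYL}, and its minimization is a projection in the Gromov-Wasserstein distance \cite{Mem}. The main theorem of \cite{MP} says that minimizing plans are \emph{deterministic}, meaning that $y$ is a function of $x$. Yet in an experiment with metric MDS and $m=1$, a standard solver appeared to sort part of the data at random. Their evidence for this behavior was numerical, and they asked whether it extends beyond their constructed example.

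There is room for doubt. On a line, a particle on the wrong side of a heavy cluster has to pass through it. In the plane, where embeddings are actually drawn, it can go around. Moreover, bad local minimizers may exist and still be reached only rarely. To settle the matter one has to follow the dynamics to the end.

We do this for $m=2$. Given samples $x_1,\dots,x_n$ and independent random initial positions $y_i(0)\in\R^2$, the gradient flow of \eqref{eq:J} is
\begin{equation}\label{eq:flow}
\dot y_i=-\frac1n\sum_{j=1}^n\big(|y_i-y_j|^2-|x_i-x_j|^2\big)(y_i-y_j).
\end{equation}
Bounded gradient trajectories of a real-analytic function converge \cite{Loj}, so the output $y_i(\infty)$ is well defined. We give conditions under which, up to a rotation and an error that vanishes as $n\to\infty$,
\begin{equation}\label{eq:informal}
y_i(\infty)\approx\big(u^*(x_i),\ \sigma_i\,v^*(x_i)\big),\qquad \sigma_i=\sign\langle \mathsf n,y_i(0)\rangle .
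\end{equation}
Here $u^*,v^*$ are deterministic functions and $\mathsf n$ is a unit vector. Whether a point is drawn in the upper or the lower half of the picture is decided by the side of a line on which it was initialized.

\begin{exmp}\label{ex:four}
Let $d\ge12$ and $x=(\pm2,\pm1,3\vartheta)$, with independent fair signs and with $\vartheta$ uniform on the unit sphere of $\R^{d-2}$. These data form four separated clusters. The map which sends them to the four points $(\pm\sqrt7,\pm2)$, with matching signs, minimizes $\J$.

Now start \eqref{eq:flow} from a centered isotropic Gaussian of any fixed variance. With probability tending to one, the output also consists of four tight clusters, located at $(\pm\sqrt{22/3},\pm\sqrt{10/3})$ up to rotation. The first sign is the first sign of $x$, but the second sign is asymptotically independent of $x$. The stress tends to $412/3+324/(d-2)$, while the minimum is $108+324/(d-2)$. These claims follow from Example \ref{ex:two} and Theorem \ref{thm:main}.
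\end{exmp}

The two pictures in this example look almost the same, and restarting does not help. Any fixed number of independent runs give the same picture and the same stress, with different members in each cluster.

Our contributions are as follows. We write $x=(s,z)$, where the scalar $s$ is the leading feature. The precise assumptions are in Section \ref{sec:plan}.
\begin{enumerate}
\item (Propositions \ref{prop:convex} \& \ref{prop:plan}) We construct $u^*,v^*$ from a convex problem, and call the resulting plan the \emph{coin-flip plan} $\pi^*$. Its random coordinate has variance at least $\frac13\E|z|^2$.
\item (Theorem \ref{thm:arrival}) We prove that, with probability tending to one, the flow comes arbitrarily close to the configuration \eqref{eq:informal}.
\item (Theorem \ref{thm:main}) Our main result is that \eqref{eq:informal} holds at $t=\infty$ whenever $\pi^*$ is a strict local minimizer. Suppose, for instance, that $s=\pm\sqrt{\lambda_1}$ labels two equal groups, and that $z$ is any independent centered vector of constant length whose largest principal variance is $\lambda_2<\lambda_1$. Then \eqref{eq:informal} holds if
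\begin{equation}\label{eq:threshold}
\frac1{\lambda_2}>\frac1{\lambda_1}+\frac{6}{\E|z|^2},
\end{equation}
and fails if the inequality is reversed. Under \eqref{eq:threshold}, all of the structure within the groups is replaced by a coin flip.
\item (Theorem \ref{thm:highd}) For a general symmetric law of $s$, and with no stability assumption, \eqref{eq:informal} holds up to an error which tends to zero with the largest principal variance of $z$, uniformly in $d$.
\item (Corollary \ref{cor:open}) The behavior persists on a neighborhood of the data distribution, so it does not depend on an exact symmetry of the data.
\end{enumerate}

The mechanism has three stages. The particles first settle on circles, in a rotationally symmetric state that we call the \emph{ring}. The ring is unstable, and sampling noise of size $n^{-1/2}$ excites its unstable modes. The fastest mode needs a time of order $\log n$ to become visible, and by then it has left the others far behind. This mode has a mirror symmetry in the plane. Its non-linear evolution creates a well on each side of the mirror, and the particles fall into these wells before a second feature of the data can influence them.

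Section \ref{sec:plan} constructs the coin-flip plan. Section \ref{sec:escape} treats the escape from the ring, Section \ref{sec:landing} identifies where the escaping orbit ends, and Section \ref{sec:trap} proves that the particles remain there. Section \ref{sec:conclusion} lists further questions.

\subsection{Related Work}

Determinism of global minimizers was proved in \cite{MP}, and for finite metric spaces in \cite{CNW}. Large data limits of global minimizers are studied in \cite{TP}. Ring-shaped artifacts of MDS on unstructured data have long been known \cite{BLRS,HL}, and the practical importance of initialization is documented in \cite{KL}. For t-SNE, Haridas and Murray \cite{HM} construct many critical points from symmetries that are preserved by the gradient flow. There the symmetry is imposed on the initial condition. Here a typical finite sample has no symmetry, and the mirror symmetry is selected by the dynamics.

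The landscape of the squared stress has mostly been studied when the data can be embedded exactly. Non-global local minimizers exist for $m=d$ \cite{Song,CMRB}. They do not exist for $m\ge2(d+1)$ \cite{Cri}, nor even for $m\ge d+1$ \cite{YZ}. These results concern $m\ge d$, and they do not say which minimizer is found when there are several. Our conclusion contrasts with principal component analysis, where every local minimizer is global \cite{BH}, and with global convergence results for many-particle gradient flows of convex functionals \cite{CB}.

Escape from a saddle along the fastest mode is a familiar idea in the study of small initializations, see for example \cite{Jac}. The work closest to Section \ref{sec:escape} is that of Bruno, Pasqualotto and Agazzi \cite{BPA}. For a particle model of transformers, they show that the dominant mode imposes its symmetry on the time scale $\log n$. In their model the resulting state is metastable, and its exact form is assumed. In our problem we identify the state and prove that it is final. To our knowledge, this is the first proof that randomly initialized descent for an MDS energy converges to a probabilistic plan.

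\section{The Coin-Flip Plan}\label{sec:plan}

We identify a plan with a pair of random variables $x=(s,z)\in\R\times\R^{d-1}$ and $y=(u,v)\in\R^2$, and we set $\En=\J/8$. Following \cite{MP}, the \emph{marginal problem} of $\pi$ is
\[
J_\pi(y|x)=\int\big(|x-x'|^2-|y-y'|^2\big)^2\pi(dx'dy'),\qquad\text{and we put}\quad F_\pi(x,y)=-\tfrac14\nabla_yJ_\pi(y|x).
\]
On any probability space, $\dot y=F_{\mathrm{Law}(x,y)}(x,y)$ is the $L^2$ gradient flow of $\En$. We call it the \emph{population flow}. On $n$ equally weighted points it is \eqref{eq:flow}.

As observed in \cite{MP}, the quartic cost depends on finitely many moments. For a centered plan let $g=|y|^2-|x|^2$, $\Sigma=\E[yy^T]$, $\Phi=\E[yx^T]$ and $b=\E[gy]$. Expanding the square gives
\begin{align}
\En(\pi)&=\tfrac12\|\E[xx^T]\|^2-\|\Phi\|^2+\tfrac12\|\Sigma\|^2+\tfrac14\E g^2+\tfrac14(\E g)^2,\label{eq:energy}\\
F_\pi(x,y)&=-\big(|y|^2-|x|^2+\E g\big)y-2\Sigma y+2\Phi x+b.\label{eq:field}
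\end{align}
Matrix norms are Frobenius norms unless marked otherwise. The second variation of $\En$ along a displacement $h$ with $\E h=0$ is
\begin{equation}\label{eq:Q}
Q(h)=\E[h^THh]+\big\|\E[yh^T+hy^T]\big\|^2+2(\E[y\cdot h])^2-2\|\E[hx^T]\|^2,
\end{equation}
where $H=-D_yF_\pi=(g+\E g)I+2\Sigma+2yy^T$. We also write
\[
G=|y|^2-|x|^2+\E g+2\Sigma_{22},\qquad \Delta=2(\Sigma_{11}-\Sigma_{22}),\qquad\phi=\E[us].
\]
If $\E[uv]$, $\E[vs]$, $\E[yz^T]$ and $b$ all vanish, then \eqref{eq:field} takes the \emph{mirror form}
\begin{equation}\label{eq:mirror}
F_\pi(x,y)=\big(-(G+\Delta)u+2\phi s,\ -Gv\big).
\end{equation}

\subsection*{Assumptions}

Throughout, $\mu$ is centered and compactly supported, and
\[
\lambda_1=\E s^2,\qquad\lambda_2=\|\E[zz^T]\|_{\rm op},\qquad\tau=\E|x|^2,\qquad\kappa=\tfrac13\E|z|^2>0 .
\]
\begin{itemize}
\item[$(\mathbf{A1})$] \emph{The measure $\mu$ is invariant under $(s,z)\mapsto(-s,z)$, and $\mu(s=0)=0$.}
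\item[$(\mathbf{A2})$] \emph{On the support of $\mu$ we have $r_\circ(x)^2:=|x|^2-\tau/3>0$.}
\item[$(\mathbf{A3})$] \emph{Let $w_\gamma(x)=\gamma^{-1}+(\gamma+2r_\circ(x)^2)^{-1}$, and define $\gamma>0$ by $\E[w_\gamma s^2]=1$. Then $\|\E[w_\gamma zz^T]\|_{\rm op}<1$.}
\end{itemize}
Assumption $(\mathbf{A2})$ is a weak form of the concentration of norms in high dimension. Assumption $(\mathbf{A3})$ says that $s$ is the leading feature. If $|x|$ is constant it is equivalent to $\lambda_2<\lambda_1$. Since $1<\gamma w_\gamma<2$, it always holds when $\lambda_2\le\lambda_1/2$.

The sampled distribution need not be symmetric. We fix a compact set $\K\subset\{\tau/3<|x|^2\le R^2\}$ and centered measures $\mu_n$ on $\K$ which converge weakly to $\mu$. The basic case is $\mu_n=\mu$. The \emph{labels} $\xi_i=(x_i,y_i(0))$, $i\le n$, are independent with law $\mu_n\otimes\nu_0$. The initial law $\nu_0$ is rotationally invariant, with a bounded density and finite moments of all orders.

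The flow \eqref{eq:flow} conserves the mean of the $y_i$ and decreases $\J$, so their fourth moment stays bounded. In centered coordinates \eqref{eq:field} then gives $\frac d{dt}|y_i|\le-|y_i|^3+C(1+|y_i|)$. Hence, once the initial empirical fourth moment is at most twice that of $\nu_0$,
\begin{equation}\label{eq:apriori}
|y_i(t)|\le R_1\qquad\text{for all $i$ and all }t\ge1,
\end{equation}
where $R_1$ depends only on $R$ and $\nu_0$.

\subsection{A convex problem}

Removing the constant and the term $-\|\E[yz^T]\|^2$ from \eqref{eq:energy} leaves the \emph{reduced energy}
\[
\Er(\pi)=\F_0(u^2,v^2)+(\E[uv])^2-|\E[ys]|^2,
\]
where
\[
\F_0(U,V)=\tfrac12(\E U)^2+\tfrac12(\E V)^2+\tfrac14\E\big(U+V-|x|^2\big)^2+\tfrac14\big(\E[U+V]-\tau\big)^2 .
\]
It involves only the law of $(s,|x|,y)$. The functional $\F_0$ is convex, and its gradient at $(u^2,v^2)$ is $\frac12(G+\Delta,G)$. For non-negative $U,V\in L^2$ we define
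\[
\F(U,V)=\F_0(U,V)-\big(\E[|s|\sqrt U]\big)^2 .
\]

\begin{prop}\label{prop:convex}
Assume $(\mathbf{A1})$. On any probability space carrying $x$, the functional $\F$ has a unique minimizer $(U^*,V^*)$. It is a function of $(|s|,|x|)$ which depends only on the law of this pair.
\end{prop}

\begin{proof}
With primes denoting an independent copy, $(\E[|s|\sqrt U])^2=\E[|ss'|\sqrt{UU'}]$. This is concave in $U$ and at most $\lambda_1\E U$. Thus $\F$ is convex, continuous and coercive, and it has a minimizer.

Between two minimizers $(U,V)$ and $(\tilde U,\tilde V)$ each term of $\F$ must be affine. The quadratic terms give $\E U=\E\tilde U$ and $U+V=\tilde U+\tilde V$. Since $s\ne0$, the last term gives $U\tilde U'=\tilde UU'$ almost surely. Integrating over the primed variables yields $U=\tilde U$. Finally, conditioning on $(|s|,|x|)$ does not increase $\F$, by Jensen's inequality.
\end{proof}

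\begin{defn}[Coin-Flip Plan]
Let $u^*=\sign(s)\sqrt{U^*}$ and $v^*=\sqrt{V^*}$. The plan $\pi^*$ is the law of $(x,y^*)$, where $y^*=(u^*(x),\sigma v^*(x))$ and $\sigma$ is a fair sign independent of $x$. We write $F^*=F_{\pi^*}$.
\end{defn}

By $(\mathbf{A1})$, the plan $\pi^*$ is centered and $F^*$ has the mirror form.

\begin{prop}\label{prop:plan}
Assume $(\mathbf{A1})$.
\begin{enumerate}
\item[(i)] Let $\pi$ be a centered plan with first marginal $\mu$, rotated so that $\E[vs]=0\le\E[us]$. Then $\Er(\pi)\ge\min\F$, with equality if and only if $u=u^*$, $|v|=v^*$ and $\E[uv]=0$. In the case of equality we also have $b=0$.
\item[(ii)] The plan $\pi^*$ has $\phi>0$, $\Delta>0$ and $\E(v^*)^2\ge\kappa$. The functions $u^*,v^*$ have continuous versions on $\R^d$ for which $(u^*(x),\pm v^*(x))$ are exactly the minimizers of $J_{\pi^*}(\cdot|x)$.
\item[(iii)] For every $\e>0$ there is $\delta>0$ such that, if $|x|\le2R$, any curve with $|\dot y-F^*(x,y)|\le\delta$ which starts within $\delta$ of one of these minimizers stays within $\e$ of it. The number $\delta$ depends only on $\e$, $R$ and the law of $(s,|x|)$.
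\end{enumerate}
\end{prop}

\begin{proof}
We have $\Er(\pi)\ge\F(u^2,v^2)$, with equality exactly when $us\ge0$ and $\E[uv]=0$. This proves (i), apart from the claim about $b$.

It follows that $\pi^*$ minimizes $\Er$ among centered plans. As $\E[y^*z^T]=0$ and $\En$ is translation invariant, $\pi^*$ is a critical point of $\En$. Thus, at $y=y^*$,
\begin{equation}\label{eq:KKT}
(G+\Delta)u^*=2\phi s,\qquad Gv^*=0,\qquad G\ge0,
\end{equation}
where the inequality holds because increasing $V^*$ cannot lower $\F$. A plan with equality in (i) has the same values of $G$, which are even in $s$. Hence $b=\E[Gy]=0$ for such a plan.

The inequality $\E G\ge0$ reads $\Sigma_{11}+2\Sigma_{22}\ge\tau$. If $U^*=0$, then $V^*\neq0$, and exchanging $U^*$ with $V^*$ would lower $\F$. So $\Sigma_{11}>0$ and $\phi>0$. Multiplying the first equation in \eqref{eq:KKT} by $u^*$ gives $\Delta\Sigma_{11}\le2\phi^2\le2\lambda_1\Sigma_{11}$, that is, $\Sigma_{11}\le\Sigma_{22}+\lambda_1$. Therefore $3\Sigma_{22}\ge\tau-\lambda_1=3\kappa$. At a point with $v^*>0$ we have $\Delta u^*=2\phi s$, so $\Delta>0$.

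Up to a function of $x$, the marginal problem is $G^2+2\Delta u^2-8\phi su$. This is a strictly convex quadratic in the pair $(u,|y|^2)$, which ranges over a closed convex set. Its minimizer is therefore unique up to the sign of $v$, and is continuous in $(s,|x|)$. It agrees almost everywhere with $y^*$, because \eqref{eq:KKT} gives
\[
J_{\pi^*}(y|x)-J_{\pi^*}(y^*|x)=\big(|y|^2-|y^*|^2\big)^2+2G(x,y^*)|y-y^*|^2+2\Delta(u-u^*)^2\ge0.
\]

For (iii), fix $x_0$. Since $\Delta\ne0$, the field \eqref{eq:mirror} has at most three zeros with $v=0$ and two with $v\neq0$. Each minimizer thus has arbitrarily small neighborhoods which are components of sublevel sets of $J_{\pi^*}(\cdot|x_0)$, and on whose boundaries $F^*(x_0,\cdot)$ points strictly inward. Such a neighborhood traps every curve whose velocity is close enough to $F^*(x_0,\cdot)$. This proves the claim for $x$ near $x_0$, and the range of $(s,|x|)$ is compact.
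\end{proof}

By (ii), $\pi^*$ is not deterministic, although it satisfies the marginal optimality condition of \cite{MP}.

\subsection{Stability}

The following definition is strict local minimality under small displacements of the particles. The two linear constraints remove translations and rotations.

\begin{defn}\label{def:stable}
We call $\pi^*$ stable if there is $\e_0>0$ such that $\En(y^*+h)>\En(y^*)$ for every non-zero random vector $h$, on any probability space carrying $(x,y^*)$, with $|h|\le\e_0$, $\E h=0$ and $\E[h_2s]=0$.
\end{defn}

\begin{prop}\label{prop:explicit}
Assume $(\mathbf{A1})$, and that $|z|^2>\kappa(1+s^2/\lambda_1)$ on the support of $\mu$. Then on this support
\[
u^*=\sqrt{1+\kappa/\lambda_1}\;s,\qquad v^*=\sqrt{|z|^2-\kappa(1+s^2/\lambda_1)} .
\]
Define
\[
\psi=\frac{1+(u^*)^2/\lambda_1}{(v^*)^2},\qquad\bar z=\frac{\E[\psi z]}{\E\psi},\qquad M=\big\|\E[\psi\,(z-\bar z)(z-\bar z)^T]\big\|_{\rm op}.
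\]
If $\lambda_2<\lambda_1$ and $M<1$, then $\pi^*$ is stable. If $M>1$, then $Q(h)<0$ for some bounded continuous function $h$ of $(x,y)$.
\end{prop}

\begin{proof}
The stated pair has $g=-\kappa$, $\Sigma_{22}=\kappa$, $G=0$ and $\Delta=2\lambda_1$. Its squares therefore minimize the convex functional $\F_0-\lambda_1\E U$. This functional is a lower bound for $\F$, and equals $\F$ at this pair. That proves the formulas, and shows that $h^THh=2\lambda_1h_1^2+2k^2$, where $k=y^*\cdot h$.

Let $\E h=0$ and $\E[h_2s]=0$. The second term of \eqref{eq:Q} is at least $4(\E[u^*h_1])^2\ge2(\E[sh_1])^2$, so
\[
\tfrac12Q(h)\ge\E[\lambda_1h_1^2+k^2]-|\E[h_1z]|^2-|\E[h_2(z-\bar z)]|^2 .
\]
Put $p_+=\E[h_1|x]$, $p_-=\E[\sigma h_1|x]$ and $k_-=\E[\sigma k|x]$. Then $\E[p_+^2+p_-^2]\le\E h_1^2$, $\E k_-^2\le\E k^2$, and $\E[h_2|x]=(k_--u^*p_-)/v^*$. The Cauchy-Schwarz inequality gives
\[
|\E[h_1z]|^2\le\lambda_2\E p_+^2,\qquad|\E[h_2(z-\bar z)]|^2\le M\,\E\big[\E[h_2|x]^2/\psi\big]\le M\,\E[\lambda_1p_-^2+k_-^2].
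\]
Hence $\frac12Q(h)\ge(1-\max\{\lambda_2/\lambda_1,M\})\,\E[\lambda_1h_1^2+k^2]$. If $\lambda_2<\lambda_1$ and $M<1$, this is at least $c\,\E|h|^2$, since $v^*$ is bounded below. The cubic and quartic terms of $\En(y^*+h)$ are $O(\e_0\E|h|^2)$, so $\pi^*$ is stable.

If $M>1$, let $a$ be a top unit eigenvector of the matrix defining $M$, and take
\[
h=\langle a,z-\bar z\rangle\,\big(-\sigma u^*/(\lambda_1v^*),\ \psi\big).
\]
Then $\E h=0$. The two middle terms of \eqref{eq:Q} vanish by parity in $\sigma$ and $s$, and $\frac12Q(h)=M-M^2<0$. This $h$ is continuous on the support of $\pi^*$, so it has a bounded continuous extension.
\end{proof}

\begin{exmp}[Two Groups]\label{ex:two}
Let $s=\pm\sqrt{\lambda_1}$ with equal probabilities, and let $z$ be an independent centered vector of constant length, with $\lambda_2<\lambda_1$. Then $(\mathbf{A1})$--$(\mathbf{A3})$ hold. Proposition \ref{prop:explicit} gives $|u^*|=\sqrt{\lambda_1+\kappa}$, $v^*=\sqrt\kappa$ and $M=\lambda_2(1/\lambda_1+2/\kappa)$. Thus $M<1$ is exactly \eqref{eq:threshold}.

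In Example \ref{ex:four} we have $\lambda_1=4$, $\lambda_2=1$, $\kappa=10/3$ and $M=17/20$. To find the optimum there, let $\ell_1\ge\ell_2$ be the eigenvalues of $\Sigma$. Von Neumann's trace inequality gives $\|\Phi\|^2\le4\ell_1+\ell_2$. Together with $\E g^2\ge(\E g)^2$, this yields
\[
\En\ge\tfrac12\|\E[xx^T]\|^2-4\ell_1-\ell_2+\tfrac12(\ell_1^2+\ell_2^2)+\tfrac12(\ell_1+\ell_2-14)^2 .
\]
The right side is smallest at $(\ell_1,\ell_2)=(7,4)$, and the map in Example \ref{ex:four} attains this value. Both stress values then follow from \eqref{eq:energy}.
\end{exmp}

\section{Escape from the Ring}\label{sec:escape}

From now on we assume $(\mathbf{A1})$--$(\mathbf{A3})$. The usual mean-field approximation holds on bounded time intervals, during which the empirical plan is still nearly rotationally symmetric. In this section we follow the particles until that symmetry breaks. Particles which start near the origin are very sensitive to perturbations, so we work with moments, in which this sensitivity is averaged.

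We write a label as $\xi=(x,\rho\omega)$, with $x\in\K$, $\rho>0$ and $\omega\in S^1$. Let $P=\mu\otimes\nu_0$, let $P_n$ be the empirical measure of the labels, and let $P[\cdot]$, $P_n[\cdot]$ denote integrals. Let $\Theta(x,y)$ be the vector of all monomials of degrees one to three in $(x,y)$. For any plan, centered or not, with moments $\theta=\int\Theta\,d\pi$,
\[
F_\pi(x,y)=F(x,y;\theta):=-(|y|^2-|x|^2)y+B(x,y)\theta,
\]
where $B$ is a matrix of polynomials of degree at most two. All constants below are independent of $n$, which is assumed large.

\subsection{The ring and its unstable modes}

\begin{lemma}\label{lem:radial}
The population flow started from $\mu_n\otimes\nu_0$ has a solution $\bar y_n=r_n(t,\xi)\omega$, where $r_n$ depends on $\xi$ only through $(|x|,\rho)$, and
\[
c\min\{\rho,1\}\le r_n\le C(1+\rho).
\]
Let $r$ be the corresponding function for $\mu$. Uniformly on compact sets of labels, $\sup_t|r_n-r|\to0$ as $n\to\infty$, and $r\to r_\circ$ as $t\to\infty$.
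\end{lemma}

\begin{proof}
In this proof expectations are taken under $\mu_n\otimes\nu_0$. Let $V=r_n^2$, $V_\circ=|x|^2-\frac13\E|x|^2$ and $\alpha(t)=\E[V-V_\circ]$, so that $V_\circ\ge c$ on $\K$. By \eqref{eq:field} the flow reduces to
\[
\dot V=2V(V_\circ-V-2\alpha),\qquad\text{that is,}\qquad\tfrac d{dt}V^{-1}=2-2(V_\circ-2\alpha)V^{-1}.
\]
Picard iteration in $\alpha$ gives a unique local solution. With $D=\E(V-V_\circ)^2+2\alpha^2$ we compute
\[
\dot D=-4\E[V(V-V_\circ+2\alpha)^2]\le0,\qquad\tfrac d{dt}\E[V-V_\circ\log V]=-2D .
\]
The last expectation is bounded below and is initially finite. So the solution is global, $D\le C/(1+t)$, and $|\alpha|\le C(1+t)^{-1/2}$. The linear equation for $V^{-1}$ now gives the two bounds. It also gives $V\to V_\circ$ as $t\to\infty$, uniformly in $n$ and locally uniformly in $\xi$. The functions $\alpha$ are uniformly Lipschitz, and their limits as $n\to\infty$ solve the problem for $\mu$. Hence $r_n\to r$ on bounded time intervals, and therefore uniformly in time.
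\end{proof}

The \emph{ring} is the critical point $y_\circ=r_\circ(x)\omega$. It has $G=0$, $\Delta=0$ and $H=2r_\circ^2\omega\omega^T$. The Hessian of $\En$ at the ring is the bounded self-adjoint operator
\[
Ah=Hh-B(x,y_\circ)\,P[D_y\Theta(x,y_\circ)h]\qquad\text{on }L^2(P;\R^2).
\]

\begin{lemma}\label{lem:spectrum}
The number $\gamma$ is an eigenvalue of $-A$, with the two-dimensional eigenspace
\[
h_a=2s(H+\gamma)^{-1}a,\qquad a\in\R^2 .
\]
The rest of the spectrum of $-A$ lies in $(-\infty,\beta_0]$ for some $\beta_0\in(0,\gamma)$.
\end{lemma}

\begin{proof}
The average of $2(H+\gamma)^{-1}$ over $\omega$ is $w_\gamma I$, so $P[h_as]=a$. Since $h_a$ is odd in $s$, the integrals of $h_a$, $y_\circ h_a^T$ and $h_az^T$ vanish. Polarizing \eqref{eq:Q} gives $Ah_a=Hh_a-2sa=-\gamma h_a$.

By $(\mathbf{A3})$ there is $\beta_0\in(0,\gamma)$ with $\|\E[w_{\beta_0}zz^T]\|_{\rm op}\le1$. Suppose that $P[h]=P[hs]=0$, and let $S=P[hz^T]$. Then
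\[
\|S\|^4=P[h\cdot Sz]^2\le P[h^T(H+\beta_0)h]\cdot\tfrac12\E[w_{\beta_0}|Sz|^2]\le\tfrac12\|S\|^2P[h^T(H+\beta_0)h].
\]
By \eqref{eq:Q}, $\langle h,Ah\rangle\ge-\beta_0\|h\|^2$. As $A$ annihilates constants, this holds on the whole subspace $P[hs]=0$, which has codimension two. The min-max principle completes the proof.
\end{proof}

We fix $\beta\in(\beta_0,\gamma)$ for the rest of the paper.

\subsection{Growth of the sampling noise}

Let $\theta_n(t)$ be the empirical moments of the flow \eqref{eq:flow}, and let $\bar\theta_n(t)$ be the population moments of $\bar y_n$. For every label let $y_n(t,\xi)$ solve $\dot y=F(x,y;\theta_n)$ with $y(0)=\rho\omega$, so that $y_i(t)=y_n(t,\xi_i)$. We define the deviation of the moments and the sampling noise, with their weighted sizes, by
\begin{align*}
\eta_n&=\theta_n-\bar\theta_n,& N_n(t)&=\sup_{t'\le t}e^{\beta(t-t')}|\eta_n(t')|,\\
\zeta_n&=P_n[\Theta(x,\bar y_n)]-\bar\theta_n,& Z_n&=n^{-1/2}+\sup_{t\ge0}e^{-\beta t}|\zeta_n(t)| .
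\end{align*}
Both $\zeta_n(t)$ and $\dot\zeta_n(t)$ are centered averages of independent variables, with variances bounded uniformly in $t$. Bounding the supremum by $|\zeta_n(0)|+\int_0^\infty e^{-\beta t}(|\dot\zeta_n|+\beta|\zeta_n|)\,dt$ shows that $\E Z_n\le Cn^{-1/2}$.

Along $\bar y_n$ we have $D_yF=(\dot r_n/r_n)I-2r_n^2\omega\omega^T$, whose propagator is
\[
\Psi_n(t,t')=\frac{r_n(t)}{r_n(t')}\Big(I-\omega\omega^T+e^{-2\int_{t'}^tr_n^2}\,\omega\omega^T\Big).
\]
Dropping the index $n$ for the objects associated with $\mu$, we set
\[
K(t,t')=P\big[D_y\Theta(x,\bar y(t))\,\Psi(t,t')\,B(x,\bar y(t'))\big].
\]
The integrand is bounded by $\Lambda(\xi)=C(1+\rho)^8/\rho$, which is integrable because $\nu_0$ has a bounded density in the plane. Thus $K$ is bounded, and
\[
K(T+t,T+t')\longrightarrow K_\circ(t-t'):=P\big[D_y\Theta(x,y_\circ)e^{-H(t-t')}B(x,y_\circ)\big]\qquad\text{as }T\to\infty .
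\]
The following limits hold in probability, and hence almost surely along subsequences:
\begin{equation}\label{eq:LLN}
P_n\to P\text{ weakly},\qquad P_n[\Lambda]\to P[\Lambda],\qquad Z_n\to0 .
\end{equation}

\begin{lemma}\label{lem:linear}
If $N_n(t)\le1$, then $|y_n(t,\xi)-\bar y_n(t,\xi)|\le\Lambda(\xi)N_n(t)$. If \eqref{eq:LLN} holds and $t_n$ are any times with $N_n(t_n)\to0$, then
\begin{equation}\label{eq:volterra}
\eta_n(t)=\zeta_n(t)+\int_0^tK(t,t')\eta_n(t')\,dt'+o(N_n(t)),\qquad\text{uniformly in }t\le t_n .
\end{equation}
Moreover, under \eqref{eq:LLN} we have $N_n(T)=O(Z_n)$ for every fixed $T$.
\end{lemma}

\begin{proof}
Fix $t$ with $0<N_n(t)\le1$, and let $h=y_n-\bar y_n$. The moments are bounded on $[0,t]$, so $|y_n|,|\bar y_n|\le L:=C(1+\rho)$ there. Duhamel's formula gives, for $t_1\le t$,
\begin{equation}\label{eq:duhamel}
h(t_1)=\int_0^{t_1}\Psi_n(t_1,t')\Big(B(x,\bar y_n)\eta_n+O\big(L|h|^2+L|h||\eta_n|\big)\Big)dt'.
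\end{equation}
Since $\|\Psi_n(t_1,t')\|_{\rm op}\le r_n(t_1)/r_n(t')$, the ratio $k=|h|/r_n$ satisfies
\[
k(t_1)\le\tfrac12\Lambda_1N_n(t)e^{-\beta(t-t_1)}+CL^2\int_0^{t_1}k^2,\qquad\Lambda_1=CL^2/\min\{\rho,1\}.
\]
If $L^2\Lambda_1N_n(t)$ is below a small constant, a continuity argument gives $k(t_1)\le\Lambda_1N_n(t)e^{-\beta(t-t_1)}$ on $[0,t]$. Otherwise $|h(t)|\le2L\le CL^3\Lambda_1N_n(t)$. In both cases $L^2|h(t)|\le\Lambda N_n(t)$, if the constant in $\Lambda$ is large enough. This proves the first claim.

Next, $\eta_n=\zeta_n+P_n[\Theta(x,y_n)-\Theta(x,\bar y_n)]$. Inserting the first claim in \eqref{eq:duhamel}, we find
\[
\Big|\Theta(x,y_n)-\Theta(x,\bar y_n)-\int_0^tD_y\Theta\,\Psi_nB\,\eta_n\,dt'\Big|\le\min\big\{C\Lambda N_n(t),\ C(\xi)N_n(t)^2\big\},
\]
with $C(\xi)$ locally bounded. By \eqref{eq:LLN}, $\Lambda$ is uniformly integrable under the $P_n$. So the $P_n$-integral of the right side is $o(N_n(t))$. By Lemma \ref{lem:radial}, on compact sets of labels the kernels $D_y\Theta\,\Psi_nB$ converge uniformly in $(t,t',\xi)$, and their limits are equicontinuous in $\xi$. Their $P_n$-integrals therefore converge uniformly to $K$. This proves \eqref{eq:volterra}.

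Finally, apply \eqref{eq:volterra} up to time $T$ or until $N_n$ reaches $Z_n^{1/2}$, whichever comes first. Gr\"onwall's inequality gives $N_n\le C_TZ_n$ there, so for large $n$ that level is not reached.
\end{proof}

We now check that the noise really excites the fastest mode.

\begin{lemma}\label{lem:seed}
There are times $t_n\to\infty$ such that, in probability,
\begin{equation}\label{eq:seed}
N_n(t_n)\to0,\qquad e^{-\beta t_n}|\eta_n(t_n)|/Z_n\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
Consider the component $\eta_n^{ys}=P_n[y_ns]\in\R^2$ of $\eta_n$. The part of $B(x,y)\eta$ which is odd in $s$ is $2s(\eta^{ys}-\eta^sy)$, where $\eta^s$ is the component belonging to the monomial $s$. Also, $\Psi\bar y$ averages to zero over $\omega$. By $(\mathbf{A1})$, the corresponding rows of $K$ therefore decouple:
\[
(K(t,t')\eta)^{ys}=\mathsf k(t,t')\,\eta^{ys},\qquad\mathsf k(t,t')=P\Big[s^2\frac{r(t)}{r(t')}\Big(1+e^{-2\int_{t'}^tr^2}\Big)\Big]>0 .
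\]
Let $\chi_n(t,\xi)$ solve $\chi_n(t)=r_n(t)+\int_0^t\mathsf k(t,t')\chi_n(t')\,dt'$, and define $\chi$ in the same way from $r$. For fixed $T$, Lemma \ref{lem:linear} gives $\eta_n^{ys}(T)=P_n[s\chi_n(T)\omega]+o(n^{-1/2})$ in probability. By the central limit theorem, $\sqrt n\,\eta_n^{ys}(T)$ converges in law to a centered Gaussian with covariance $\frac12P[s^2\chi(T)^2]I$.

Fix $\beta_1\in(\beta,\gamma)$. As $t\to\infty$,
\[
\int_0^t\mathsf k(t,t')e^{-\beta_1(t-t')}dt'\longrightarrow\E[s^2w_{\beta_1}]>1 .
\]
So for large $t_0$ the function $f(t)=e^{\beta_1(t-t_0)}$ satisfies $f\le1+\int_0^t\mathsf kf$ for all $t\geq 0$. Since $\mathsf k>0$, comparison gives $\chi(T)\ge c\min\{\rho,1\}e^{\beta_1T}$. The standard deviation of the limiting Gaussian is thus at least $ce^{\beta_1T}$. As $\sqrt nZ_n$ is tight, it suffices to let $t_n$ tend to infinity slowly enough.
\end{proof}

\subsection{Selection of a mirror symmetry}

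The idea of the next proof is to look at the system at a time when $e^{-\beta t}|\eta_n(t)|$ is largest. Seen from that time, the past decays at a rate which only the fastest mode can achieve.

\begin{prop}\label{prop:escape}
Consider a sequence of samples for which \eqref{eq:LLN} and \eqref{eq:seed} hold. Along a subsequence there are times $T_n\to\infty$ such that $y_n(T_n+t,\xi)$ converges, locally uniformly in $(t,\xi)$, to a bounded solution $y(t,x,\omega)$, $t\in\R$, of the population flow under $P$. This solution is not the ring, and it tends uniformly to the ring as $t\to-\infty$. There is a reflection $O$ of the plane such that, $P$-almost everywhere,
\begin{equation}\label{eq:sym}
y(t,x,O\omega)=Oy(t,x,\omega),\qquad y(t,(-s,z),-\omega)=-y(t,(s,z),\omega).
\end{equation}
\end{prop}

\begin{proof}
Fix a small $\delta\in(0,1)$. The function $N_n$ is continuous and grows at least exponentially, so it first equals $\delta$ at some finite time $S_n>t_n$. Let $T_n$ maximize $e^{-\beta t}|\eta_n(t)|$ over $[0,S_n]$, and put $a_n=|\eta_n(T_n)|$. Then
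\begin{equation}\label{eq:record}
N_n(T_n+t)\le a_ne^{\beta t}\quad(-T_n\le t\le S_n-T_n),\qquad a_ne^{\beta(S_n-T_n)}=\delta,\qquad e^{\beta T_n}Z_n/a_n\to0,
\end{equation}
where the last statement follows from \eqref{eq:seed}. Since $N_n(T)=O(Z_n)$ for fixed $T$, it forces $T_n\to\infty$.

We claim that $\liminf a_n>0$. Otherwise $a_n\to0$ and $S_n-T_n\to\infty$ along a subsequence. By \eqref{eq:volterra} and \eqref{eq:record}, the functions $\tilde\eta_n(t)=\eta_n(T_n+t)/a_n$ satisfy, for each $t\in\R$,
\[
\tilde\eta_n(t)=\int_{-T_n}^tK(T_n+t,T_n+t')\tilde\eta_n(t')\,dt'+o(1).
\]
Pass to a weak-$*$ limit of $e^{-\beta t}\tilde\eta_n$. The right side then converges at every $t$. So $\tilde\eta_n$ converges pointwise to a solution of $\tilde\eta(t)=\int_{-\infty}^tK_\circ(t-t')\tilde\eta(t')\,dt'$, with $|\tilde\eta(t)|\le e^{\beta t}$ on $\R$ and $|\tilde\eta(0)|=1$. The function
\[
h(t)=\int_{-\infty}^te^{-H(t-t')}B(x,y_\circ)\tilde\eta(t')\,dt'
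\]
has $P[D_y\Theta\,h]=\tilde\eta$. It is therefore a non-zero solution of $\dot h=-Ah$ with $\|h(t)\|\le Ce^{\beta t}$ on all of $\R$. This is impossible, since $\beta$ lies in a spectral gap of $-A$. The claim follows.

By \eqref{eq:apriori}, the functions $\theta_n(T_n+\cdot)$ are uniformly bounded and Lipschitz on $[1-T_n,\infty)$. Along a subsequence they converge locally uniformly to some $\theta$. If $\theta_\circ$ denotes the moments of the ring, then $|\theta(t)-\theta_\circ|\le\delta e^{\beta t}$ for $t\le0$, and $\theta(0)\ne\theta_\circ$ by the claim.

Let $\xi^{(n)}\to\xi$. By Lemmas \ref{lem:radial} and \ref{lem:linear}, every limit of $y_n(T_n+\cdot,\xi^{(n)})$ solves $\dot y=F(x,y;\theta)$ and has $|y(t)-y_\circ|\le\Lambda(\xi)\delta e^{\beta t}$ for $t\le0$. There is only one solution with $y-y_\circ=O(e^{\beta t})$. Indeed, as $H\ge0$, the difference $h$ of two such solutions satisfies $\frac d{dt}|h|\le Ce^{\beta t}|h|$ for $t\le 0$, and it vanishes at $-\infty$. The convergence is thus locally uniform, and the limit does not depend on $\rho$. Taking $\rho=1$ gives
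\begin{equation}\label{eq:decay}
\|y(t)-y_\circ\|_\infty\le C\delta e^{\beta t}\qquad(t\le0),
\end{equation}
with $C$ independent of $\delta$. Passing to the limit in $\theta_n=P_n[\Theta(x,y_n)]$ shows that $y$ solves the population flow, and that $y(0)\ne y_\circ$.

It remains to prove \eqref{eq:sym}, for which we use the classical Lyapunov-Perron argument. Let $\Pi$ be the orthogonal projection onto the eigenspace in Lemma \ref{lem:spectrum}. The difference $h$ of two population flows obeying \eqref{eq:decay} satisfies $\dot h=-Ah+f$, with $\|f\|\le C\delta\|h\|$ in $L^2(P)$ for $t\le0$. If $\Pi h(0)=0$, then
\[
h(t)=-\int_t^0e^{\gamma(t-t')}\Pi f\,dt'+\int_{-\infty}^te^{-A(t-t')}(I-\Pi)f\,dt' .
\]
The finite number $\sup_{t\le0}e^{-\beta t}\|h(t)\|$ is then at most $C\delta\big(\frac1{\gamma-\beta}+\frac1{\beta-\beta_0}\big)$ times itself. So $h=0$ if $\delta$ was chosen small. Such a flow is therefore determined by the vector $a$ for which $\Pi(y(0)-y_\circ)=h_a$. In our case $a\ne0$.

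Let $O$ be the reflection fixing $a$. The two maps
\[
y\mapsto Oy(x,O\omega),\qquad y\mapsto-y((-s,z),-\omega)
\]
are unitary, commute with the flow and fix $y_\circ$. Hence they commute with $\Pi$. Both fix $h_a$, so both fix our solution.
\end{proof}

\section{Convergence to the Coin-Flip Plan}\label{sec:landing}

The escaping solution could in principle end at one of many symmetric critical points. The main danger is that particles with $s>0$ remain in the half-plane $u<0$. We exclude this by showing that the flow preserves an order in that region, and spreads apart the particles which stay there. Once the signs of $u$ and $s$ agree, we can use the convexity of $\F$.

\begin{prop}\label{prop:landing}
After a rotation of the coordinates in the plane, the solution in Proposition \ref{prop:escape} satisfies
\[
y(t)\longrightarrow\big(u^*(x),\sign(\omega_2)v^*(x)\big)\qquad\text{in $L^2(P)$, as }t\to\infty .
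\]
\end{prop}

\begin{proof}
Choose coordinates in which $O(u,v)=(u,-v)$. By \eqref{eq:sym} the plan is centered and its field has the mirror form, so
\[
\dot u=-(G+\Delta)u+2\phi s,\qquad\dot v=-Gv .
\]
In particular $v$ always has the sign of $\omega_2$. Also $\En$ differs by a constant from $\Er=\F_0(u^2,v^2)-\phi^2$, so $\Er$ is non-increasing. As $\int P[|\dot y|^2]\,dt<\infty$ and $\ddot y$ is bounded, $\dot y\to0$ for almost every label.

The gradient of the convex functional $\F_0$ vanishes at the ring, so $\F_0\ge\Er(y_\circ)$. Hence $\phi(t)^2\ge\Er(y_\circ)-\Er(y(t))$. The right side is non-decreasing, and it is positive for all $t$ because the solution is not the ring. After a half turn if necessary, $\phi>0$ on $\R$ and $\phi\ge c$ on $[0,\infty)$. In Steps 1--3 we consider labels with $s>0$ and $\omega_2>0$, the other signs being symmetric.

\emph{Step 1: particles with $u<0$ do not concentrate.} At $u=0$ we have $\dot u>0$. So a particle with $u(t)<0$ has been in the quadrant $\{u<0<v\}$ during all of $(-\infty,t]$. In this quadrant $\partial_v\dot u=\partial_u\dot v=-2uv>0$. By Kamke's theorem \cite[Chapter 3]{Smith}, a system whose Jacobian has non-negative off-diagonal entries on a convex open set preserves the coordinatewise order of solutions in that set.

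Take two such particles $y,y'$ with the same $x$ and with $\omega_1<\omega_1'<0$. Near $t=-\infty$ they satisfy $u<u'$ and $v<v'$, so $|u'|\le|u|$ up to time $t$. The quantity $q=\log(v/|u|)$ obeys
\begin{equation}\label{eq:q}
\dot q=\Delta+2\phi s/|u| .
\end{equation}
Thus $q'-q$ is non-decreasing. At $t=-\infty$ we have $q=\log(\omega_2/|\omega_1|)$, whose derivative in the angle has modulus at least two. Consequently, for any $x$ and $t$, the set of $\omega$ for which $u(t)<0$ and $q(t)$ lies in a given interval of length $\ell$ has angular measure at most $\ell/2$.

\emph{Step 2: $\liminf_{t\to\infty}\Delta\ge0$.} Otherwise the moments converge along some $t_k\to\infty$, with limiting values $\Delta<0$ and $\phi>0$. For almost every label, $y(t_k)$ approaches the zero set of the limiting field. For a given $x$, a zero with $v>0$ must have $G=0$ and $u=2\phi s/\Delta<0$, so there is at most one. By Step 1, the proportion of angles for which $y(t_k)$ lies in a small ball around it is small, uniformly in $k$. Hence $v(t_k)\to0$ in measure, and $\Sigma_{22}(t_k)\to0$. This contradicts $\Delta<0$.

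\emph{Step 3: eventually $us>0$.} If $u<0$ for all time, then Step 2 and \eqref{eq:q} give $q\to\infty$, and so $u\to0$. But then $\dot u\ge\phi s\geq cs$ for large $t$, which is impossible. So $u$ eventually becomes positive, and it then stays positive.

\emph{Step 4: the reduced energy tends to its minimum.} Let $\Gamma=G+\Delta$. Since $\dot y\to0$, we have $P[\Gamma u^2]=2\phi^2+o(1)$ and $P[Gv^2]=o(1)$. Convexity of $\F_0$ therefore gives
\begin{align*}
\F_0(U^*,V^*)&\ge\F_0(u^2,v^2)+\tfrac12P\big[\Gamma(U^*-u^2)+G(V^*-v^2)\big]\\
&=\Er(y(t))+\tfrac12P[\Gamma U^*]+\tfrac12P[GV^*]+o(1).
\end{align*}
By Step 3, for almost every label we have $\Gamma|u|=2\phi|s|+o(1)$, and in particular $\Gamma>0$ eventually. Dominated convergence and the Cauchy-Schwarz inequality give
\[
\big(2\phi\,\E[|s|\sqrt{U^*}]\big)^2\le P[|\Gamma|u^2]\,P[|\Gamma|U^*]+o(1)=2\phi^2P[\Gamma U^*]+o(1).
\]
Combining the last two displays,
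\[
\Er(y(t))\le\min\F-\tfrac12P[GV^*]+o(1).
\]
For almost every label, $\int_0^TG\,dt=\log(v(0)/v(T))$ is bounded below uniformly in $T$. Since $G$ is bounded, Fatou's lemma gives $\liminf_T\frac1T\int_0^TP[GV^*]\,dt\ge0$. Averaging in time, and using that $\Er$ is monotone, we obtain $\lim\Er(y(t))\le\min\F$.

By Proposition \ref{prop:plan}(i), every weak limit of the plans has $u=u^*$ and $|v|=v^*$. As $u^*,v^*$ are continuous, it follows that $P[(u-u^*)^2+(|v|-v^*)^2]\to0$. Since $v$ has the sign of $\omega_2$, this is the claim.
\end{proof}

To return to the particle system, we measure the distance to the configuration \eqref{eq:informal} by
\[
\Err_n(t)^2=\inf_{O\in SO(2),\ \mathsf n\in S^1}\ \frac1n\sum_{i=1}^n\Big|Oy_i(t)-\big(u^*(x_i),\,\sign\langle\mathsf n,y_i(0)\rangle\,v^*(x_i)\big)\Big|^2,\qquad0\le t\le\infty .
\]
Under $P$, the side of a line through the origin on which $y(0)$ falls is a fair coin independent of $x$. Since $P_n\to P$ and the set of lines is compact, $\Err_n\to0$ implies that the empirical plan, suitably rotated, converges weakly to $\pi^*$.

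\begin{theorem}[Arrival]\label{thm:arrival}
Assume $(\mathbf{A1})$--$(\mathbf{A3})$. Then $\inf_t\Err_n(t)\to0$ in probability.
\end{theorem}

\begin{proof}
Every subsequence has a further subsequence along which \eqref{eq:LLN} and \eqref{eq:seed} hold almost surely. It therefore suffices to show that any sequence of samples with these properties has a subsequence along which the conclusion holds. Apply Propositions \ref{prop:escape} and \ref{prop:landing}. In the resulting coordinates put $y_i^*=(u^*(x_i),\sigma_iv^*(x_i))$, where $\sigma_i$ is the sign of the second coordinate of $y_i(0)$. For fixed $t$,
\[
\frac1n\sum_i|y_i(T_n+t)-y_i^*|^2\longrightarrow P\big[|y(t)-(u^*,\sign(\omega_2)v^*)|^2\big],
\]
and the right side tends to zero as $t\to\infty$. A diagonal argument gives times $T_n'\to\infty$ with
\begin{equation}\label{eq:arrive}
\frac1n\sum_i|y_i(T_n')-y_i^*|^2\longrightarrow0 .
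\end{equation}
\end{proof}

\section{Trapping for All Time}\label{sec:trap}

It remains to control the infinite time interval after $T_n'$. Lowering the energy by changing many of the coins is possible, so an energy argument alone cannot keep the flow near $\pi^*$. We combine it with the fact that individual particles cannot leave their wells.

As in the proof of Theorem \ref{thm:arrival}, it suffices to consider a sequence of samples satisfying \eqref{eq:LLN} and \eqref{eq:arrive}. We subtract the empirical means from the $x_i$ and the $y_i$. This does not affect the flow, and it moves each point by $o(1)$. Let $\pi_n(t)$ be the empirical plan. Then
\begin{equation}\label{eq:below}
\En(\pi_n(t))\le\En(\pi^*)+o(1)\qquad\text{uniformly in }t\ge T_n'.
\end{equation}

The picture may rotate slowly, so we use a moving frame. Let $\tilde y_i(t)$ be obtained by the rotation which takes $\frac1n\sum_is_iy_i(t)$ to the positive horizontal axis, and let $\tilde\pi_n(t)$ be the rotated plan. At time $T_n'$ this rotation tends to the identity. While $|\frac1n\sum_is_iy_i|$ is at least half of its value for $\pi^*$, the angular speed of the frame is at most $C(\frac1n\sum_i|\dot y_i|^2)^{1/2}$. Hence
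\begin{equation}\label{eq:frame}
\big|\dot{\tilde y}_i-F^*(x_i,\tilde y_i)\big|\le C\sup_{|x|\le2R,\,|y|\le2R_1}|F_{\tilde\pi_n(t)}-F^*|+C\Big(\frac1n\sum_j|F^*(x_j,\tilde y_j)|^2\Big)^{1/2},
\end{equation}
where $C$ depends only on $R$, $\nu_0$ and the law of $(s,|x|)$. We can now prove our main theorem.

\begin{theorem}[Probabilistic Limit of Gradient Descent]\label{thm:main}
Assume $(\mathbf{A1})$--$(\mathbf{A3})$. If $\pi^*$ is stable, then
\[
\Err_n(\infty)\longrightarrow0\qquad\text{in probability}.
\]
In particular, up to rotation, the output of \eqref{eq:flow} converges in probability to the non-deterministic plan $\pi^*$. In the setting of Proposition \ref{prop:explicit} this holds if $\lambda_2<\lambda_1$ and $M<1$. If instead $M>1$, there is $c>0$ such that $\mathbb P(\Err_n(\infty)>c)\to1$.
\end{theorem}

\begin{proof}
Let $D_n(t)^2=\frac1n\sum_i|\tilde y_i(t)-y_i^*|^2$, so that $D_n(T_n')\to0$. Fix a small $\delta>0$. Suppose that, along a subsequence, $D_n$ reaches $\delta$ at a first time $T_n''>T_n'$.

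The empirical law of $(x_i,y_i^*)$ tends to $\pi^*$, and $F^*$ vanishes at $(x,(u^*(x),\pm v^*(x)))$ for every $x$. So the right side of \eqref{eq:frame} is at most $C\delta+o(1)$ on $[T_n',T_n'']$. Let $\e_0$ be as in Definition \ref{def:stable}. If $\delta$ is small, then Proposition \ref{prop:plan}(iii) and \eqref{eq:arrive} show that all but $o(n)$ particles satisfy $|\tilde y_i(T_n'')-y_i^*|\le\e_0$.

Take a weak limit $(x,y^*,h)$ of the empirical laws of $(x_i,y_i^*,\tilde y_i(T_n'')-y_i^*)$. It has $|h|\le\e_0$, $\E h=0$ and $\E[h_2s]=0$. By \eqref{eq:apriori} and \eqref{eq:below}, it also has $\E|h|^2=\delta^2$ and $\En(y^*+h)\le\En(y^*)$. This contradicts stability. As $\delta$ was arbitrary, $\sup_{t\ge T_n'}D_n(t)\to0$.

Now suppose that $M>1$. The second variation along the function $h$ of Proposition \ref{prop:explicit} is weakly continuous on plans with uniformly bounded supports, so it is negative near $\pi^*$. If $P_n$ is close to $P$ and $\Err_n(\infty)$ is small, the Hessian at the output therefore has a negative eigenvalue. For a smooth gradient flow, the initial conditions which converge to such critical points form a Lebesgue null set; see \cite{Lee}, applied to the time-one map. Since $\nu_0$ has a density, this event has probability zero.
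\end{proof}

For a general law of $s$ the plan $\pi^*$ need not be stable, since particles with small $v^*$ sit in shallow wells. The next result shows that this has little effect when the variance of $z$ is spread over many directions. It applies, for example, when $z$ is rotationally invariant and $d$ is large, since then $\lambda_2=3\kappa/(d-1)$.

\begin{theorem}[High-Dimensional Data]\label{thm:highd}
Fix $\nu_0$, $R$, the joint law of $(s,|x|)$, and $\e>0$. There is $\delta>0$, depending on nothing else, such that if $(\mathbf{A1})$ and $(\mathbf{A2})$ hold and $\lambda_2\le\delta$, then $\mathbb P(\Err_n(\infty)>\e)\to0$.
\end{theorem}

\begin{proof}
We take $\delta\le\lambda_1/2$, so that $(\mathbf{A3})$ holds. By \eqref{eq:apriori} we have $\|\frac1n\sum_iy_iz_i^T\|^2\le C\lambda_2+o(1)$. Together with \eqref{eq:below}, this gives
\[
\Er(\pi_n(t))\le\min\F+C\lambda_2+o(1)\qquad\text{uniformly in }t\ge T_n'.
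\]
The laws of $(s,|x|,\tilde y)$ lie in a weakly compact set which does not depend on $d$, and $\Er$ is continuous on it. By Proposition \ref{prop:plan}, the exact minimizers with the limiting $(s,|x|)$-marginal have the same $\E g$, $\Sigma$, $\E[ys]$ and $b$ as $\pi^*$, and $F^*$ vanishes on their supports. By compactness, $\tilde\pi_n(t)$ has these properties up to an arbitrarily small error, for all $t\ge T_n'$, once $\delta$ is small and $n$ is large. Here the vanishing of $F^*$ is understood in $L^2(\tilde\pi_n(t))$.

The only other term in \eqref{eq:field} is $2\E[yz^T]z$, whose size is at most $C\sqrt{\lambda_2}+o(1)$. The right side of \eqref{eq:frame} is therefore as small as we wish on $[T_n',\infty)$. By Proposition \ref{prop:plan}(iii) and \eqref{eq:arrive}, all but $o(n)$ particles stay within $\e/2$ of $y_i^*$ forever. Thus $\limsup\Err_n(\infty)\le\e/2$.
\end{proof}

Finally, we record the consequence of having allowed $\mu_n\ne\mu$.

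\begin{corollary}\label{cor:open}
Assume $(\mathbf{A1})$--$(\mathbf{A3})$ and that $\pi^*$ is stable. For every $\e>0$ there is a weak neighborhood of $\mu$, among the centered probability measures on $\K$, with the following property. If the data are drawn from any fixed measure in this neighborhood, then $\limsup_n\mathbb P(\Err_n(\infty)>\e)\le\e$.
\end{corollary}

\begin{proof}
Otherwise there are measures tending to $\mu$, and increasing sample sizes, for which this probability exceeds $\e$. These measures form a subsequence of an admissible sequence $\mu_n$, which contradicts Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a probabilistic embedding can be the typical outcome of randomly initialized descent, even in the plane and even when the optimal embedding displays the data faithfully. A large sample makes this outcome nearly certain, because it weakens the noise that breaks the initial symmetry and so lets the leading feature act alone.

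Our results concern the quartic cost, the plane, continuous time, and data near the class $(\mathbf{A1})$--$(\mathbf{A3})$. They leave several natural questions:
\begin{itemize}
\item In $\R^m$, does the symmetry break in stages from $O(m)$ down to a single reflection, so that $m-1$ coordinates are learned and the last is a coin flip? A proof would have to follow the slower modes through several saddles.
\item When $\pi^*$ is unstable and $\lambda_2$ is not small, what fraction of the particles keep their initial signs?
\item Does the same selection occur for the raw stress, t-SNE or UMAP? The mirror symmetry comes from the isotropy of the cost, but Section \ref{sec:landing} relies on its quartic form.
\item How large must $n$ be, in terms of the gap $\lambda_1-\lambda_2$, for the coin flips to be visible?
\end{itemize}

\end{document}
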